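# A Bilevel Comparison Search Method for Leader-Follower Equilibrium Problems and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a leader with $n$ variables and several followers with $m$ variables in total. The costs are smooth black boxes, the followers' game is strongly monotone with a Lipschitz equilibrium map, and their strategy sets are known, compact and convex. We give a deterministic method that only asks a player which of two profiles, possibly infeasible, is preferred. No limit point of its iterates has a feasible descent direction, and some iterate is $\epsilon$-stationary in a corresponding sense after $\tilde O(m(n+m)\epsilon^{-2})$ comparisons. The work spent on model subproblems is not counted. For small $\epsilon$ and $n\ge16\epsilon^{-2}\ln(2mn)$, every deterministic method needs $\Omega(mn\epsilon^{-2})$ queries on some problem with $m$ scalar followers, even with exact function values. In this range the bound is therefore optimal up to logarithms when $m\le n$. Methods confined to responses and comparisons at feasible profiles need exponentially many queries in the worst case.

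**Key words:** *Leader-follower equilibrium, direct search, comparison oracle, B-stationary point, worst-case complexity*

## 1 Introduction

In a leader-follower problem, the leader announces a decision $x$ and the followers settle at an equilibrium $y(x)$. The leader wishes to minimize her resulting cost $\mathcal F(x)=F(x,y(x))$. Constraints on the followers make $\mathcal F$ nonsmooth even when all costs are smooth.

For black-box costs, Mersha and Dempe [20] applied direct search to $\mathcal F$ with exact responses. Zhang and Lin [26] computed the responses inexactly by a second direct search. Their main result, Theorem 4.7, states that with one follower every limit point is Clarke stationary. It gives no bound on the work, and a Clarke stationary point may still have descent directions. Several followers are treated there only numerically, and coupling constraints are left open.

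Later derivative-free methods mostly keep this nested structure. Conn and Vicente [6] and Ehrhardt and Roberts [10] treat a smooth $\mathcal F$. For a nonsmooth $\mathcal F$, Diouane et al. [8] obtain Goldstein stationarity and Cesaroni et al. [4] obtain Clarke-Jahn stationarity, both with dense sets of directions. Related schemes appear in [12, 14, 21]. Randomized smoothing finds a $(\delta,\epsilon)$-Goldstein point with $O(n\delta^{-1}\epsilon^{-3})$ values of $\mathcal F$ [18], each of which requires an equilibrium.

Stronger limit points can be obtained by sampling a whole neighborhood. Audet et al. [1] reach local minimizers with a covering step. Greenstein and Hallak [13] exclude descent directions almost surely with a random step, whose iteration bound is exponential in $n$. For general Lipschitz functions such costs are inherent: it is exponentially hard to get close to an approximately stationary point [17], or to find a Goldstein point deterministically [7, 16].

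This paper avoids these costs by learning the followers' smooth preferences in place of their nonsmooth response. Under the smoothness and strong monotonicity conditions of Assumption 2.1, our contributions are the following.

(a) We give a deterministic method for any number of followers. It uses only comparisons and needs no problem constants. Every limit point $x^*$ satisfies $\mathcal F(x)\ge\mathcal F(x^*)-\Lambda\|x-x^*\|^2$ for all feasible $x$, which is stronger than Clarke stationarity.

(b) Some iterate satisfies this inequality up to $\epsilon^2/(4\Lambda)$ after $\tilde O(m(n+m)\epsilon^{-2})$ comparisons. The constant $\Lambda$ and the hidden constant depend polynomially on the regularity bound and not otherwise on the dimensions (Theorem 4.5).

(c) For small $\epsilon$, $m\le n$ and $n\ge16\epsilon^{-2}\ln(2mn)$, no deterministic method improves on this count over the whole class by more than logarithmic factors (Theorem 5.1).

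The method has two requirements that the one in [26] does not have. It solves subproblems with affine equilibrium constraints over the known strategy sets, which uses no queries but is NP-hard in general. It also compares infeasible profiles near the feasible set. Theorem 5.2 shows that the second requirement cannot be dropped.

Several ideas come from earlier work. Minimizing a linearized bilevel problem over a trust region is the approach of [5, 19], where derivatives are available, and stationarity from two-sided models is studied in [9]. Gradient directions are recovered from comparisons in [15, 22]. Wang et al. [23] also recover the Hessian of a single objective up to scale, and Barakat [2] studies comparison feedback in games. Our first lower bound uses a chain function of the type in [3] and a resisting oracle for finite sums in the spirit of [24]. See [25] for zeroth-order lower bounds with a single objective. The main new ingredients are a joint model of the followers whose error is independent of the dimensions (Proposition 4.1), and a masking of the chain that multiplies the three factors $m$, $n$ and $\epsilon^{-2}$.

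Section 2 describes the problem and Section 3 the algorithms. Section 4 proves the main theorem, and Section 5 proves the lower bounds.

## 2 The Leader-Follower Problem

### 2.1 The model

The leader chooses $x$ in a nonempty closed set $\mathcal X\subset\mathbb R^n$. Follower $i\in\{1,\dots,N\}$ minimizes $f_i(x,y)$ over $y_i$ in a nonempty compact convex set $\mathcal Y_i(x)\subset\mathbb R^{m_i}$. Put
$$m=\sum_i m_i,\qquad D=n+m,\qquad \mathcal Y(x)=\prod_i\mathcal Y_i(x),\qquad Z=\{(x,y):x\in\mathcal X,\ y\in\mathcal Y(x)\},$$
and let $G=(G_1,\dots,G_N)$ with $G_i=\nabla_{y_i}f_i$. Norms are Euclidean norms and the induced operator norms.

A point $y\in S$ solves $\mathrm{VI}(W,S)$ if $\langle W(y),y'-y\rangle\ge0$ for all $y'\in S$. A solution exists when $W$ is continuous and $S$ is nonempty, compact and convex [11, Corollary 2.2.5]. Under (i) and (ii) below, the followers have a unique Nash equilibrium $y(x)$, the solution of $\mathrm{VI}(G(x,\cdot),\mathcal Y(x))$. The leader's problem is
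$$\min_{x\in\mathcal X}\ \mathcal F(x):=F(x,y(x)).\tag{2.1}$$

**Assumption 2.1** *There is $K\ge2$ such that the following hold with $\Omega=\{z:\operatorname{dist}(z,Z)<1/K\}$.*

(i) *On $\Omega$, the maps $G$ and $F$ are differentiable, $\|G\|\le K$, and $G$, $G'$, $F$, $\nabla F$ are $K$-Lipschitz.*

(ii) *$\langle v,G'_y(z)v\rangle\ge\|v\|^2$ for all $z\in\Omega$ and $v\in\mathbb R^m$.*

(iii) *Each $\mathcal Y(x)$ has diameter at most $K$, the map $y(\cdot)$ is $K$-Lipschitz, and $\mathcal F$ is bounded below.*

The modulus 1 in (ii) is a normalization, since scaling the costs changes no comparison. The algorithms do not use $K$, and no constraint qualification is assumed.

### 2.2 Lipschitz continuity and stationarity

We use the following standard perturbation bound several times.

**Lemma 2.2** *Let $W$ be strongly monotone with modulus 1 on a convex set $S$, and let $y^*$ solve $\mathrm{VI}(W,S)$. If $y\in S$ and $\langle W(y)-w,y^*-y\rangle\ge0$, then $\|y-y^*\|\le\|w\|$.*

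**Proof.** Adding $\langle W(y^*),y-y^*\rangle\ge0$ gives
$$\|y-y^*\|^2\le\langle W(y)-W(y^*),y-y^*\rangle\le\langle w,y-y^*\rangle.\qquad\blacksquare$$

If the sets $\mathcal Y_i$ do not depend on $x$, the Lipschitz condition in (iii) is automatic. To see this, take $W=G(x,\cdot)$, $y=y(x')$ and $w=G(x,y)-G(x',y)$.

We measure stationarity by the gap between $\mathcal F$ and its Moreau envelope.

**Definition 2.3** *For $\Lambda\ge1$ and $x\in\mathcal X$, define $\sigma_\Lambda(x)\ge0$ by*
$$\sigma_\Lambda(x)^2=4\Lambda\sup_{x'\in\mathcal X}\big\{\mathcal F(x)-\mathcal F(x')-\Lambda\|x'-x\|^2\big\}.$$
*The point $x$ is $\epsilon$-stationary, with parameter $\Lambda$, if $\sigma_\Lambda(x)\le\epsilon$.*

For a linear function on $\mathbb R^n$, this quantity is the norm of the gradient.

**Proposition 2.4** *Let Assumption 2.1 hold.*

(a) *If $\sigma_\Lambda(x)=0$, then $x$ is B-stationary, meaning that $\liminf_{t\downarrow0}(\mathcal F(x+td)-\mathcal F(x))/t\ge0$ for every feasible direction $d$. In particular, $x$ is Clarke stationary.*

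(b) *If $\sigma_\Lambda(x)\le\epsilon$, then at some $\hat x\in\mathcal X$ with $\|\hat x-x\|\le\epsilon/(2\Lambda)$, the sum of $\mathcal F$ and the indicator function of $\mathcal X$ has a proximal subgradient of norm at most $2\epsilon$.*

**Proof.** In (a), the quotient is at least $-\Lambda t\|d\|^2$, and the Clarke derivative is at least its lower limit.

For (b), let $\hat x$ minimize $\mathcal F+2\Lambda\|\cdot-x\|^2$ over $\mathcal X$. Then
$$2\Lambda\|\hat x-x\|^2\le\mathcal F(x)-\mathcal F(\hat x)\le\Lambda\|\hat x-x\|^2+\epsilon^2/(4\Lambda),$$
which bounds the distance. By minimality, $4\Lambda(x-\hat x)$ is a proximal subgradient at $\hat x$. ∎

Thus, when $\mathcal X=\mathbb R^n$, an $\epsilon$-stationary point is also an $(\epsilon/2,2\epsilon)$-Goldstein point.

**Remark 2.5** The proof of [26, Theorem 4.7] uses an angle condition between the poll set and the descent cones that its statement omits. Some such condition is needed. Take $\mathcal X=[-2,2]^2$, $\mathcal Y=[0,4]$ and
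$$f=\tfrac12(y-x_1+x_2)^2,\qquad F=4y-2(x_1-x_2)+\tfrac12\|x-(1,1)\|^2.$$
Then $\mathcal F=2|x_1-x_2|+\frac12\|x-(1,1)\|^2$ is convex with minimizer $(1,1)$, but coordinate search with exact responses never leaves the origin. Our method needs no condition of this kind.

## 3 Bilevel Comparison Search Method

### 3.1 Search by comparisons

In a *comparison*, a player receives two profiles and names one with the smaller cost. For follower $i$, the two profiles differ only in $y_i$. The answer may be arbitrary in case of a tie, or if a profile lies outside $\Omega$.

For follower $i$, write $g=G_i$, and let $\hat d\in\mathbb R^D$ be the vector $d\in\mathbb R^{m_i}$ placed in his block. For the leader, write $g=\nabla F$ and $\hat d=d$.

Fix a precision $\eta\in(0,1/4]$. The *test* of a unit vector $d$ at $z$ compares $z$ with $z+\eta\hat d$. It is *positive* if $z$ is named and *negative* otherwise. If the segment between the two profiles lies in $\Omega$, then
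$$\text{positive}\ \Rightarrow\ \langle g(z),d\rangle\ge-K\eta/2,\qquad \text{negative}\ \Rightarrow\ \langle g(z),d\rangle\le K\eta/2.\tag{3.1}$$
To *orient* $d$ at $z$ is to test it and reverse it if the test is negative.

A *bisection* acts on a family of tests indexed by an interval. It performs the test at the midpoint and keeps the left half if the test is positive, and the right half otherwise. When the length is at most $\eta$, it returns the midpoint. We use two families, each costing $O(\log(1/\eta))$ comparisons.

- $\mathrm{Angle}(z,u,v)$, for orthonormal $u,v$, tests $u\sin s-v\cos s$ at $z$, for $s\in[-\pi/2,\pi/2]$.
- $\mathrm{Root}(p,e)$, for a follower and a unit vector $e$, tests $e$ at $p+s\hat e$, for $s\in I=[-\sqrt r,\sqrt r]$. Here $r$ is a given radius.

**Lemma 3.1** *Let Assumption 2.1 hold, and suppose that the profiles of all tests in the family lie in a ball contained in $\Omega$.*

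(a) *If $\langle g(z),u\rangle\ge-K\eta/2$, then Angle returns $s\in(-\pi/2,\pi/2)$ with $|\langle g(z),u\sin s-v\cos s\rangle|\le K\eta$.*

(b) *Root returns $t$ with $|t-t^*|\le K\eta$, where $t^*$ minimizes $f_i(p+s\hat e)$ over $s\in I$.*

**Proof.** Let $\phi(s)$ be the directional derivative tested at index $s$. It is $K$-Lipschitz in $s$. Let $[s_-,s_+]$ be the last interval.

In (a), the hypothesis and (3.1) give $\phi(s_-)\le K\eta/2$ and $\phi(s_+)\ge-K\eta/2$. Hence $|\phi|\le K\eta$ at the midpoint.

In (b), $\phi'\ge1$. Suppose $t>t^*$, so that $\phi(t^*)\ge0$. If $s_-=-\sqrt r$, then $t-t^*\le\eta/2$. Otherwise the test at $s_-$ was negative, and $t-t^*\le\phi(t)-\phi(t^*)\le K\eta$. The case $t<t^*$ is symmetric. ∎

Let $b_1,\dots,b_D$ be the coordinate vectors of $\mathbb R^D$. The *leader's direction* $\nu$ at $z\in Z$ is found as follows. Start with $\nu=b_1$. For $j=2,\dots,D$, orient $\nu$, compute $s=\mathrm{Angle}(z,\nu,b_j)$, and replace $\nu$ by $\nu\cos s+b_j\sin s$. Finally, orient $\nu$ once more.

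The $D-1$ vectors $\nu\sin s-b_j\cos s$ found by these bisections form an orthonormal basis together with the final $\nu$. For $\eta<1/K$, Lemma 3.1(a) therefore gives
$$\operatorname{dist}(\nabla F(z),\mathbb R_+\nu)\le\sqrt D\,K\eta.\tag{3.2}$$

### 3.2 Bilevel algorithms

Comparisons cannot determine the length of $G_i$. Algorithm 1 builds an affine map $\tilde G_i$ that approximates $G_i$ up to a nonnegative factor, which may vary from point to point. It first locates the surface on which one reference derivative vanishes. It then measures the other derivatives relative to the reference derivative, just off that surface.

**Algorithm 1: Local model of follower $i$.**

*Input:* a center $\bar z\in Z$ and a radius $r\in(0,1/2]$.

*Initialization:* $\omega=r^2/D$, $h=\omega^5$, $\eta=\omega^{10}$.

*Step 1.* If $m_i=1$, set $e=1$. Otherwise take orthonormal $u,v\in\mathbb R^{m_i}$, orient $u$ at $\bar z$, and set $e=u\sin s-v\cos s$ with $s=\mathrm{Angle}(\bar z,u,v)$.

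*Step 2.* Compute $t_0=\mathrm{Root}(\bar z,e)$. If $|t_0|>\sqrt r/2$, return the constant map $\tilde G_i=-t_0e$.

*Step 3.* Set $z^\circ=\bar z+t_0\hat e$, compute $t_l=\mathrm{Root}(z^\circ+hb_l,e)$ for $l=1,\dots,D$, and put
$$\ell(z)=-\sum_{l=1}^D\frac{t_l}{h}\langle b_l,z-z^\circ\rangle.$$
If $m_i=1$, return $\tilde G_i=\ell$.

*Step 4.* Set $q=z^\circ+\omega\hat e$, and complete $e$ to an orthonormal basis $e,d_2,\dots,d_{m_i}$. Return the affine map whose values at the nodes $p\in\{q,q+hb_1,\dots,q+hb_D\}$ are
$$\tilde G_i(p)=\ell(p)\Big(e+\sum_{j\ge2}\tan\big(\mathrm{Angle}(p,e,d_j)\big)\,d_j\Big).$$

The followers can run Algorithm 1 in parallel. We call $\tilde G=(\tilde G_1,\dots,\tilde G_N)$ the *model at $(\bar z,r)$*. Follower $i$ performs $O(m_iD)$ bisections, so a model costs $O(mD\log(D/r))$ comparisons.

For $x\in\mathcal X$ and a product $S=\prod_iS_i\subset\mathcal Y(x)$ of nonempty compact convex sets, the set of nearby model equilibria is
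$$E(x,S)=\big\{y\in S:\ \|(x,y)-\bar z\|\le r,\ \ y\text{ solves }\mathrm{VI}(\tilde G(x,\cdot),S)\big\}.$$
Working with this set requires no comparisons. All selections below are made by any fixed rule.

The lower level algorithm follows the equilibrium while the strategy sets grow from a single point, and then refines it.

**Algorithm 2: Lower level algorithm.**

*Input:* $x\in\mathcal X$ and a tolerance $\tau\in(0,1/2]$.

*Initialization:* Choose $y^0\in\mathcal Y(x)$ and put $S_t=y^0+t(\mathcal Y(x)-y^0)$. An *update on $S$* builds the model at $((x,y),r)$ and replaces $y$ by an element of $E(x,S)$. If that set is empty, the current round is abandoned.

For rounds $j=1,2,\dots$:

*Step 1.* Set $y=y^0$ and $r=2^{-j}$. For $t=r^2,2r^2,\dots,1$, update on $S_t$.

*Step 2.* While $r>\tau$, halve $r$ and update on $\mathcal Y(x)$.

*Step 3.* Return $y$.

The upper level algorithm tries all dyadic radii down to the current tolerance at every iteration.

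**Algorithm 3: Upper level algorithm.**

*Input:* $x_0\in\mathcal X$.

For $k=0,1,2,\dots$, with $\tau_k=2^{-\lceil\log_2(k+2)\rceil}$:

*Step 1.* Compute $y_k$ by Algorithm 2 with input $(x_k,\tau_k)$, and set $z_k=(x_k,y_k)$. Compute the leader's direction $\nu$ at $z_k$ with $\eta=\tau_k/D$.

*Step 2.* For $r=\frac12,\frac14,\dots,\tau_k$, build the model at $(z_k,r)$ and let
$$\mathcal M_r=\{(x,y):x\in\mathcal X,\ y\in E(x,\mathcal Y(x))\}.$$
If $\mathcal M_r\neq\emptyset$, choose $z^r=(x^r,y^r)\in\mathcal M_r$ with $\langle\nu,z^r\rangle\le\inf_{z\in\mathcal M_r}\langle\nu,z\rangle+r^2$.

*Step 3.* The *candidates* are $x_0$, $x_k$ and the points $x^r$. Pair each candidate with the output of Algorithm 2 at tolerance $\tau_k$. Find by comparisons a pair with the least value of $F$, and let $x_{k+1}$ be its first component.

## 4 Convergence Analysis

Assumption 2.1 holds throughout this section. We write $A\lesssim B$ if $A\le cK^cB$ for an absolute constant $c$, and $O_K(B)$ for a quantity whose norm is $\lesssim B$. A radius is *small* if it is at most $1/(cK^c)$ for a sufficiently large absolute $c$. None of these constants depends on $n$, $m$ or $N$.

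### 4.1 Lower level algorithm

**Proposition 4.1** *There is a constant $C_1$ with $K\le C_1\lesssim1$ and the following property. If $\tilde G$ is the model at $(\bar z,r)$, and $z\in Z$ satisfies $\|z-\bar z\|\le r$, then there are $\lambda_i\ge0$ and $w=(w_1,\dots,w_N)$ such that*
$$G_i(z)=\lambda_i\tilde G_i(z)+w_i\quad(i=1,\dots,N),\qquad\|w\|\le C_1r^2.$$

**Proof.** If $r$ is not small, take $\lambda_i=0$, so that $\|w\|\le K\lesssim r^2$. From now on let $r$ be small. All profiles used by Algorithm 1 lie within $3\sqrt r<1/K$ of $\bar z$, so Lemma 3.1 applies. We use $D\le1/\omega$ repeatedly.

Fix $i$, write $g=G_i$ and $\tilde g=\tilde G_i$, and put
$$P(z)=g(\bar z)+g'(\bar z)(z-\bar z),\qquad R_i=\|g(z)-P(z)\|,\qquad\delta_i=\|g(z)-g(\bar z)\|.$$
Assumption 2.1(i) concerns the whole map $G$. Hence $\sum_iR_i^2\le(Kr^2/2)^2$ and $\sum_i\delta_i^2\le(Kr)^2$. Since also $\sqrt N\omega\le r^2$, it suffices to prove
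$$\operatorname{dist}(g(z),\mathbb R_+\tilde g(z))\lesssim R_i+r\delta_i+\omega.\tag{4.1}$$

Let $\phi=\langle g,e\rangle$. Its derivative along $\hat e$ lies in $[1,K]$. Let $t^*$ be the minimizer in Lemma 3.1(b) for the call in Step 2.

*The function $\ell$.* Suppose that Step 3 is reached, and put $a=\langle\nabla\phi(z^\circ),\hat e\rangle\in[1,K]$. Then $t^*$ is interior to $I$, so $\phi(\bar z+t^*\hat e)=0$ and $|\phi(z^\circ)|\lesssim\eta$.

It follows that $|\phi(z^\circ+hb_l)|\lesssim h$. The function $s\mapsto\phi(z^\circ+hb_l+s\hat e)$ therefore has a zero of size $\lesssim h$, which lies in $I$. By Lemma 3.1(b),
$$|t_l|\lesssim h,\qquad|\phi(z^\circ+hb_l+t_l\hat e)|\lesssim\eta=h^2.$$
Taylor expansion at $z^\circ$ gives $|h\,\partial_l\phi(z^\circ)+at_l|\lesssim h^2$. Hence
$$\|a\nabla\ell-\nabla\phi(z^\circ)\|\lesssim\sqrt D\,h\le\omega.\tag{4.2}$$

*Case 1: $m_i=1$ and $|t_0|>\sqrt r/2$.* Suppose $t_0<0$, the other sign being symmetric. Then $t^*\le-\sqrt r/4$, and optimality gives $g(\bar z+t^*\hat e)\ge0$. So $g(\bar z)\ge\sqrt r/4>Kr$. Both $g(z)$ and $\tilde g=-t_0$ are positive, and the distance in (4.1) is zero.

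*Case 2: $m_i=1$ and $\gamma:=|t_0|\le\sqrt r/2$.* By (4.2),
$$a\ell(z)=g(z^\circ)+g'(z^\circ)(z-z^\circ)+O_K(\omega).$$
The Taylor polynomials of $g$ at $z^\circ$ and at $\bar z$ differ at $z$ by at most $K\gamma^2/2+K\gamma r$. If $g(z)\ell(z)>0$, the distance in (4.1) is zero. Otherwise,
$$|g(z)|\le|g(z)-a\ell(z)|\le R_i+K\gamma(\gamma+r)+O_K(\omega).\tag{4.3}$$
Since $|t^*|\le|g(\bar z)|$, we also have $\gamma\le|g(z)|+\delta_i+K\eta$. For small $r$ we have $K(\gamma+r)\le1/2$, and the two inequalities give
$$\gamma\le2(R_i+\delta_i)+O_K(\omega)\lesssim r.$$
Substitution into (4.3) yields $|g(z)|\lesssim R_i+r\delta_i+\omega$, which implies (4.1).

*Case 3: $m_i\ge2$.* Step 1 gives $|\phi(\bar z)|\le K\eta$, so $|t_0|\le2K\eta$. Thus Step 4 is reached, and $\|q-\bar z\|\lesssim\omega$. From (4.2) and Taylor expansion,
$$\phi(q)=a\omega+O_K(\omega^2),\qquad a\ell(q)=a\omega+O_K(\omega^2),\qquad a\nabla\ell=\nabla\phi(q)+O_K(\omega).\tag{4.4}$$
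In particular $a\ell(q)\ge\omega/2$, and $\phi\ge\omega/2$ on the ball of radius $h$ about $q$.

On this ball let $V=\ell g/\phi$. The map $\ell g$, its derivative and the Lipschitz constant of its derivative are all $\lesssim1$. The same three quantities for $1/\phi$ are $\lesssim\omega^{-3}$. So $V'$ has Lipschitz constant $\lesssim\omega^{-3}$.

At a node $p$, let $\theta=\tan(\mathrm{Angle}(p,e,d_j))$. Lemma 3.1(a) gives
$$|\theta\phi(p)-\langle g(p),d_j\rangle|\le K\eta(1+|\theta|).$$
This shows first that $|\theta|\lesssim1/\omega$, and then that $|\theta-\langle g(p),d_j\rangle/\phi(p)|\lesssim\eta/\omega^2$. Hence $\|\tilde g(p)-V(p)\|\lesssim\sqrt D\,\omega^8$. Each column of $\tilde g'-V'(q)$ therefore has norm
$$\lesssim h\omega^{-3}+\sqrt D\,\omega^8/h\le2\omega^2,$$
so the matrix has norm $\lesssim\omega$. Consequently,
$$\tilde g(z)=V(q)+V'(q)(z-q)+O_K(\omega).\tag{4.5}$$

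We have $V(q)=\mu g(q)$ and $V'(q)=\mu\big(g'(q)+g(q)\xi^T\big)$, where
$$\mu=\frac{\ell(q)}{\phi(q)},\qquad\xi=\frac{\phi(q)\,a\nabla\ell-a\ell(q)\,\nabla\phi(q)}{a\ell(q)\,\phi(q)}.$$
By (4.4), $\mu\ge1/(2K)$. Also by (4.4), the numerator of $\xi$ is $O_K(\omega^2)$ and its denominator is at least $\omega^2/4$. Thus $\|\xi\|\lesssim1$.

Put $\zeta=\langle\xi,z-\bar z\rangle$. Then $|\zeta|\lesssim r$, so $|\zeta|\le1/2$. Dividing (4.5) by $\mu$ and using $\|q-\bar z\|\lesssim\omega$, we obtain
$$\begin{aligned}\tilde g(z)/\mu&=P(z)+\zeta g(\bar z)+O_K(\omega)\\&=(1+\zeta)g(z)+\big(P(z)-g(z)\big)-\zeta\big(g(z)-g(\bar z)\big)+O_K(\omega).\end{aligned}$$
Division by $1+\zeta$ proves (4.1). ∎

The unknown factors $\lambda_i$ do no harm, because a variational inequality over a product set splits into blocks. Put $r_*=1/(4C_1)$.

**Lemma 4.2** *Let $\tilde G$ be the model at $(\bar z,r)$, let $x$ and $S$ be as in the definition of $E(x,S)$, and let $y_S$ solve $\mathrm{VI}(G(x,\cdot),S)$.*

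(a) *Every $y\in E(x,S)$ satisfies $\|y-y_S\|\le C_1r^2$.*

(b) *If $r\le r_*$ and $\|(x,y_S)-\bar z\|\le r/2$, then $E(x,S)\ne\emptyset$.*

**Proof.** Let $y\in S$ be such that $z=(x,y)$ is within $r$ of $\bar z$. Suppose that, for some $\beta\in(0,1]$,
$$\langle\beta\tilde G(z)+(1-\beta)G(z),\,y'-y\rangle\ge0\quad\text{for all }y'\in S.\tag{4.6}$$
This inequality holds in each block separately. Take $\lambda_i$ and $w_i$ from Proposition 4.1, multiply the inequality for block $i$ by $\lambda_i$, and substitute $\lambda_i\tilde G_i(z)=G_i(z)-w_i$. After division by $\beta+\lambda_i(1-\beta)$ we get
$$\langle G_i(z)-\beta_iw_i,\,y_i'-y_i\rangle\ge0,\qquad\beta_i=\frac{\beta}{\beta+\lambda_i(1-\beta)}\in(0,1].$$
Summing over $i$ with $y'=y_S$ and applying Lemma 2.2 gives $\|y-y_S\|\le C_1r^2$. The case $\beta=1$ is (a).

For (b), take a continuous function $\beta:S\to[0,1]$ that equals 1 where $\|y-y_S\|\le r/4$ and 0 where $\|y-y_S\|\ge r/2$. The variational inequality on $S$ for the continuous map $\beta\tilde G(x,\cdot)+(1-\beta)G(x,\cdot)$ has a solution $y$.

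If $\beta(y)=0$, then $y=y_S$ by uniqueness, which contradicts $\beta(y_S)=1$. So $\beta(y)>0$, and $(x,y)$ is within $r$ of $\bar z$. Now (4.6) holds, and the first part gives $\|y-y_S\|\le C_1r^2\le r/4$. Hence $\beta(y)=1$ and $y\in E(x,S)$. ∎

**Proposition 4.3** *Algorithm 2 stops after $\lesssim mD\log^2(D/\tau)$ comparisons. Its output satisfies $y\in\mathcal Y(x)$ and $\|y-y(x)\|\le C_1\tau^2$.*

**Proof.** The last update of a completed round is on $\mathcal Y(x)$ and has $r\le\tau$. The error bound thus follows from Lemma 4.2(a).

Let $y^t$ solve $\mathrm{VI}(G(x,\cdot),S_t)$. We claim that
$$\|y^t-y^s\|\le2K^2(t-s)\qquad(0\le s<t\le1).\tag{4.7}$$
For $s=0$ this follows from the diameter bound. For $s>0$, write $y^t=y^0+tv$ and $y^s=y^0+sv'$, where $\|v'\|\le K$. Apply Lemma 2.2 on $\mathcal Y(x)-y^0$ with
$$W(u)=G(x,y^0+tu)/t,\qquad w=\big(G(x,y^0+tv')-G(x,y^0+sv')\big)/t.$$
It gives $t\|v-v'\|\le K^2(t-s)$. Since $y^t-y^s=t(v-v')+(t-s)v'$, the claim follows.

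Consider a round whose initial radius satisfies $r\le r_*$ and $(C_1+2K^2)r\le1/2$. By induction, (4.7) and Lemma 4.2(a), each update in Step 1 starts within $(C_1+2K^2)r^2\le r/2$ of its target $y^t$. It succeeds by Lemma 4.2(b). In Step 2, the error before halving is at most $C_1r^2\le r/4$, which is half the new radius. These updates succeed as well.

Hence the algorithm stops by a round $j$ with $2^j\lesssim1$. A round $j'$ builds at most $4^{j'}+\log_2(2/\tau)$ models. In total, $\lesssim\log(2/\tau)$ models are built, and each costs $\lesssim mD\log(D/\tau)$ comparisons. ∎

### 4.2 Upper level algorithm

Up to a summable error, an iteration of Algorithm 3 brings the leader's cost below the Moreau envelope at the current point.

**Lemma 4.4** *There is a constant $\Lambda$ with $1\le\Lambda\lesssim1$ such that, for all $k\ge0$ and all $x\in\mathcal X$,*
$$\mathcal F(x_{k+1})\le\mathcal F(x)+\Lambda\|x-x_k\|^2+\Lambda\tau_k^2.$$

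**Proof.** By Proposition 4.3, each pair $(x',y')$ compared in Step 3 satisfies $|F(x',y')-\mathcal F(x')|\le KC_1\tau_k^2$. Hence
$$\mathcal F(x_{k+1})\le\mathcal F(x')+2KC_1\tau_k^2\quad\text{for every candidate }x'.\tag{4.8}$$
Put $\rho=2(1+K)\|x-x_k\|+\tau_k$. It suffices to find a candidate $x'$ with $\mathcal F(x')-\mathcal F(x)\lesssim\rho^2$.

If $\rho>r_*/2$, take $x'=x_k$. Then
$$\mathcal F(x_k)-\mathcal F(x)\le K(1+K)\|x-x_k\|\le K\rho/2\le K\rho^2/r_*.$$

Otherwise let $r$ be the least power of two with $r\ge\rho$. Then $\tau_k\le r<2\rho\le r_*$, so this radius is used in Step 2. Since $C_1\tau_k\le1/4$,
$$\|(x,y(x))-z_k\|\le(1+K)\|x-x_k\|+C_1\tau_k^2\le r/2.$$
By Lemma 4.2(b), the set $\mathcal M_r$ contains a point $z=(x,y)$ with this first component. In particular, $z^r$ is defined.

By (3.2), $\nabla F(z_k)=\lambda\nu+w$ with $0\le\lambda\le K$ and $\|w\|\le Kr$. Both $z$ and $z^r$ lie within $r<1/K$ of $z_k$, so
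$$F(z^r)-F(z)\le\lambda\langle\nu,z^r-z\rangle+2r\|w\|+Kr^2\le4Kr^2.$$
Applying Lemma 4.2(a) to both points gives
$$\mathcal F(x^r)-\mathcal F(x)\le(4K+2KC_1)r^2\lesssim\rho^2.\qquad\blacksquare$$

**Theorem 4.5** *Let Assumption 2.1 hold, let $\{x_k\}$ be generated by Algorithm 3, and put $\Delta=\mathcal F(x_0)-\inf_{\mathcal X}\mathcal F$. There are constants $\Lambda,C\ge1$, depending only on $K$ and bounded by a fixed polynomial in $K$, with the following properties.*

(a) *$\sum_{k\ge0}\sigma_\Lambda(x_k)^2\le4\Lambda(\Delta+\Lambda)$.*

(b) *Every limit point $x^*$ of $\{x_k\}$ satisfies $\mathcal F(x^*)\le\mathcal F(x_0)$ and*
$$\mathcal F(x)\ge\mathcal F(x^*)-\Lambda\|x-x^*\|^2\quad\text{for all }x\in\mathcal X.$$
*In particular, $x^*$ is B-stationary and Clarke stationary.*

(c) *For every $\epsilon\in(0,1]$, an iterate with $\sigma_\Lambda(x_k)\le\epsilon$ is generated within*
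$$C\,m(n+m)\,\frac{1+\Delta}{\epsilon^2}\,\log^3\frac{(n+m)(1+\Delta)}{\epsilon}$$
*comparisons, counted over all players.*

**Proof.** Taking the supremum over $x$ in Lemma 4.4 gives
$$\frac{\sigma_\Lambda(x_k)^2}{4\Lambda}\le\mathcal F(x_k)-\mathcal F(x_{k+1})+\Lambda\tau_k^2.$$
Since $\sum_k\tau_k^2\le\sum_k(k+2)^{-2}<1$, summation proves (a).

The function $\sigma_\Lambda^2$ is a supremum of continuous functions, so it is lower semicontinuous. By (a), $\sigma_\Lambda(x_k)\to0$, and hence $\sigma_\Lambda(x^*)=0$. Inequality (4.8) with $x'=x_0$ gives $\mathcal F(x^*)\le\mathcal F(x_0)$. Together with Proposition 2.4(a), this proves (b).

By (a), at most $4\Lambda(\Delta+\Lambda)\epsilon^{-2}$ iterates have $\sigma_\Lambda>\epsilon$. Iteration $k$ builds $O(\log(k+2))$ models in Step 2 and calls Algorithm 2 $O(\log(k+2))$ times. The leader makes $O(D\log(D(k+2)))$ comparisons. By Proposition 4.3, the iteration costs $\lesssim mD\log^3(D(k+2))$ comparisons. Summing these costs proves (c). ∎

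The method does not certify which iterate is $\epsilon$-stationary. By (a), an iterate drawn uniformly from the first $k$ satisfies $\mathbb E\,\sigma_\Lambda^2\le4\Lambda(\Delta+\Lambda)/k$.

**Remark 4.6** The analysis in [26] has $N=1$, a fixed set $\mathcal Y$ and a compact level set $\{\mathcal F\le\mathcal F(x_0)\}$. It uses the smoothness of both costs and the strong monotonicity condition (C2) stated there.

Theorem 4.5 applies to that setting when $\mathcal X$ is closed, $f\in C^3$ and $F\in C^2$. Work in the affine hull of $\mathcal Y$, and intersect $\mathcal X$ with a closed ball whose interior contains the level set. After scaling $f$, Assumption 2.1 holds by compactness. Limit points exist and lie in the level set by (b), so they are B-stationary for the original problem.

Strict convexity alone does not imply (C2). We make no claim for that case, or for a leader's cost that is only Lipschitz.

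## 5 Lower Bounds

In this section a method makes queries and returns a list of points of $\mathcal X$. Its *cost* is the number of queries plus the length of the list. Returning the first iterates of Algorithm 3 has a cost of the order given in Theorem 4.5(c).

We use Hoeffding's inequality in the following form. If $w$ is uniform on $\{\pm d^{-1/2}\}^d$, then $\Pr(\langle w,v\rangle>t\|v\|)\le e^{-dt^2/2}$ for all $v\in\mathbb R^d$ and $t>0$.

### 5.1 Deterministic methods

**Theorem 5.1** *There are absolute constants $c_0,K_0>0$ with the following property. Let $0<\epsilon\le c_0$, $m\ge1$ and $n\ge16\epsilon^{-2}\ln(2mn)$. For every deterministic method of cost at most $c_0mn\epsilon^{-2}$, there is a problem with $m$ scalar followers such that:*

- *Assumption 2.1 holds with $K=K_0$, and $\sup\mathcal F-\inf\mathcal F\le K_0$;*
- *every returned point has $\sigma_\Lambda>\epsilon$ for all $\Lambda\ge1$.*

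*This holds even if $F$ is known and a query to follower $i$ at any $x\in\mathbb R^n$ reveals the whole function $f_i(x,\cdot)$.*

**Proof.** *The family of problems.* Fix three $C^\infty$ functions on $\mathbb R$:

- $\psi$ is nondecreasing, equals 0 on $(-\infty,1/4]$, and equals 1 on $[1/2,\infty)$.
- $\varphi$ is nondecreasing with values in $[0,4]$, equals $2+s$ on $[-1,1]$, and is locally constant outside $[-2,2]$.
- $\chi$ has values in $[0,1]$, equals 1 on $(-\infty,3]$, and equals 0 on $[4,\infty)$.

Put $\Theta(v)=\chi(\|v\|^2)v$ for $v\in\mathbb R^m$, and $\bar e=m^{-1/2}(1,\dots,1)$.

Let $w_1,\dots,w_T\in\mathbb R^n$ be orthonormal. Let the vectors $a_{ij}\in\mathbb R^n$, for $i\le m$ and $j\le T$, satisfy
$$\|a_{ij}\|\le2,\qquad\frac1m\sum_{i=1}^ma_{ij}=w_j,\qquad\langle a_{ij},a_{il}\rangle=0\quad(j\ne l).\tag{5.1}$$
Let $B_j$ be the matrix with rows $m^{-1/2}(a_{ij}-w_j)^T$, so that $\bar e^TB_j=0$. For each $i$, Bessel's inequality gives $\sum_j\langle a_{ij}-w_j,v\rangle^2\le9\|v\|^2$. Hence $\sum_j\|B_jv\|^2\le9\|v\|^2$.

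For $u\in\mathbb R^n$, write $u_j=\langle w_j,u\rangle$ and $u_0=1$, and define
$$V(u)=\sum_{j=1}^T\psi(u_{j-1})\big[\varphi(u_j)\bar e+\Theta(B_ju)\big]\in\mathbb R^m.\tag{5.2}$$
The $j$th term is a function of $(u_{j-1},u_j,B_ju)$ whose value and first two derivatives are bounded by an absolute constant. The linear parts $L_j$ of these arguments satisfy $\sum_j\|L_jv\|^2\le11\|v\|^2$. By the Cauchy-Schwarz inequality, there is an absolute constant $A\ge4$ such that
$$\|V\|\le AT,\qquad\|V'\|\le A\sqrt T,\qquad\|V''\|\le A.$$
In the same way, each coordinate satisfies $\sqrt m\,|V_i(u)|\le4T+3\sqrt T\|u\|$.

Set $R=A\sqrt T$ and $U(x)=\chi(\|x\|^2)R^{-2}V(Rx)$. Let $\mathcal X$ be the closed unit ball, and put
$$\mathcal Y_i=[-m^{-1/2},m^{-1/2}],\qquad f_i=\tfrac12\big(y_i-U_i(x)\big)^2,\qquad F=\tfrac12\|x\|^2-\langle\bar e,y\rangle.$$
On $\mathcal X$ we have $\sqrt m\,|U_i|\le4/A^2+3/A\le1$, so $y(x)=U(x)$. For $\|x\|\le3/2$ we have $\|U\|\le1$, $\|U'\|\le1$ and $\|U''\|\le A$. Since $G=y-U(x)$, the first assertion of the theorem holds with an absolute $K_0$.

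*Nonstationary points.* The terms $\Theta(B_ju)$ are orthogonal to $\bar e$. Thus, on $\mathcal X$,
$$\mathcal F(x)=\tfrac12\|x\|^2-R^{-2}H(Rx),\qquad H(u)=\langle\bar e,V(u)\rangle=\sum_{j=1}^T\psi(u_{j-1})\varphi(u_j).$$
Let $x\in\mathcal X$ and $u=Rx$, and suppose that $u_T<1/2$. Let $j\ge1$ be the first index with $u_j<1/2$. Then $\psi(u_{j-1})=1$. Since $\psi'\ge0$ and $\varphi\ge0$,
$$R\,\langle\nabla\mathcal F(x),w_j\rangle\le u_j-\varphi'(u_j)\le-1/2.$$

Because $\|\nabla H\|\le R$, the point $x-s\nabla\mathcal F(x)=(1-s)x+s\nabla H(u)/R$ lies in $\mathcal X$ for $s\in[0,1]$. The gradient of $\mathcal F$ is Lipschitz with constant $L=1+A$. Using this point with $s=1/(2\Lambda+L)$ in Definition 2.3 gives
$$\sigma_\Lambda(x)^2\ge\frac{4\Lambda}{4\Lambda+2L}\|\nabla\mathcal F(x)\|^2\ge\frac1{4LA^2T}.$$
We choose $T=\lfloor1/(8LA^2\epsilon^2)\rfloor$, so that the right side exceeds $\epsilon^2$. It remains to arrange that $u_T<1/2$ at all returned points.

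*The resisting oracle.* Put $Q=\lfloor mn/8\rfloor$. If $c_0$ is small enough, then $1\le T\le n/16$ and the cost of the method is at most $TQ$. Divide its queries into $T$ consecutive stages of at most $Q$ queries each. We fix $w_j$ and the vectors $a_{ij}$ at the end of stage $j$.

It is enough to answer a query to follower $i$ at $x$ with the value $U_i(x)$. If $\|x\|>2$, this value is zero. Otherwise, in stage $j$, we compute the answer as if $V_i(u)$, with $u=Rx$, were the $i$th coordinate of the first $j-1$ terms of (5.2) plus $2m^{-1/2}\psi(u_{j-1})$. This uses only vectors that are already fixed.

Let $\mathcal P_j$ consist of the points $Rx$ for which $\|x\|\le2$ and $x$ was queried in stages $1,\dots,j$. For $j=T$, also include $Rx$ for every returned point $x$. We will choose the new vectors to satisfy (5.1) and
$$|\langle w_j,u\rangle|\le\tfrac14,\qquad|\langle a_{ij},u\rangle|\le\tfrac12\qquad(u\in\mathcal P_j,\ i\le m),\tag{5.3}$$
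$$\langle a_{ij},x\rangle=0\quad\text{for all queries }x\text{ to follower }i\text{ in stage }j.\tag{5.4}$$

These conditions make all answers correct. Indeed, consider a query to follower $i$ in stage $j$ with $\|x\|\le2$. By (5.3), $\psi(u_l)=0$ for all $l\ge j$, so the terms of (5.2) after the $j$th vanish. Also $|u_j|\le1/4$ and $\|B_ju\|\le3/4$. By (5.4), the $i$th coordinate of the $j$th bracket is therefore
$$m^{-1/2}\big(2+u_j+\langle a_{ij}-w_j,u\rangle\big)=2m^{-1/2}.$$
Moreover, (5.3) for $j=T$ gives $u_T\le1/4$ at every returned point.

*Choice of the vectors.* Let $P_i$ be the orthogonal projector onto the vectors orthogonal to the stage-$j$ queries to follower $i$, and to $w_l$ and $a_{il}$ for all $l<j$. The average $\bar P=\frac1m\sum_iP_i$ has eigenvalues in $[0,1]$, and
$$\operatorname{tr}\bar P\ge n-Q/m-2T\ge3n/4.$$
So the eigenvectors of $\bar P$ with eigenvalue at least $1/2$ span a space $\mathcal W$ of dimension $d\ge n/2$. This space is orthogonal to $w_1,\dots,w_{j-1}$.

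For a unit vector $w_j\in\mathcal W$, put $a_{ij}=P_i(\bar P|_{\mathcal W})^{-1}w_j$. Then (5.1) and (5.4) hold.

Draw the coordinates of $w_j$ in an orthonormal basis of $\mathcal W$ uniformly from $\{\pm d^{-1/2}\}^d$. The two kinds of inner products in (5.3) are linear functions of $w_j$, with norms at most $2R$ and $4R$ respectively. Each inequality therefore fails with probability at most $2e^{-n/(256R^2)}$. There are at most $(m+1)TQ\le2m^2n^2$ of them.

Since $L\ge5$, we have $R^2\le1/(40\epsilon^2)$. The hypothesis on $n$ then gives $n/(256R^2)>2\ln(2mn)$, so the total failure probability is less than 1. A suitable $w_j$ exists. ∎

For $m\le n$, Theorems 4.5 and 5.1 determine the deterministic worst-case cost in this range as $\tilde\Theta(mn\epsilon^{-2})$. Here $K=K_0$, $\Delta\le K_0$, and $\Lambda$ is the constant of Theorem 4.5. The hard problems have a smooth $\mathcal F$ and exact values. In the worst case, active lower level constraints and purely ordinal information thus add only logarithmic factors.

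### 5.2 Methods confined to feasible profiles

**Theorem 5.2** *Let $n\ge2$ and $N=m=1$. Consider a possibly randomized method that knows $F$ and the strategy sets. Suppose that it queries only points $x\in\mathcal X$, and that a query reveals $y(x)$ and the outcomes of all comparisons of $f(x,\cdot)$ on $\mathcal Y$. If its cost is at most $Q$, there is a problem satisfying Assumption 2.1 with $K=3$ on which, with probability at least $1-Qe^{-(n-1)/8}$, every returned point has $\sigma_\Lambda>1/9$ for all $\Lambda\ge1$.*

**Proof.** Let $\mathcal X=\{(u,t)\in\mathbb R^{n-1}\times\mathbb R:\|u\|\le t\le1\}$ and $\mathcal Y=[0,1]$. For a unit vector $a$, put
$$f=\tfrac12\big(y-\langle a,u\rangle+t/2\big)^2,\qquad F=t/4-y.$$
Assumption 2.1 holds with $K=3$, and $\mathcal F=t/4-\max\{0,\langle a,u\rangle-t/2\}$.

Call $x=(u,t)\in\mathcal X$ *inactive* if $\langle a,u\rangle\le t/2$. At such a point $y(x)=0$ and $f(x,\cdot)$ is strictly increasing on $\mathcal Y$, so the answer to a query does not depend on $a$.

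Let $x$ be inactive, and put $s=1/(40\Lambda)$. Take $x'=(1-s/t)x$ if $t\ge s$, and $x'=s(a,1)$ if $t<s$. In both cases $\mathcal F(x)-\mathcal F(x')\ge s/4$ and $\|x'-x\|^2\le5s^2$. Hence
$$\sigma_\Lambda(x)^2\ge4\Lambda(s/4-5\Lambda s^2)=1/80>1/81.$$

Now draw $a$ uniformly from $\{\pm(n-1)^{-1/2}\}^{n-1}$. Fix the random choices of the method, and run it with the inactive answer to every query. This produces at most $Q$ queried or returned points, which do not depend on $a$. Since $t\ge\|u\|$, each of them fails to be inactive with probability at most $e^{-(n-1)/8}$. If all are inactive, this run is the true run. Averaging over the random choices of the method yields a vector $a$ with the stated property. ∎

The theorem covers any nested method in which the leader sees only the responses to feasible decisions, even if those responses are exact.

## 6 Conclusions

For smooth leader-follower problems with a strongly monotone lower level and known strategy sets, comparisons at and near feasible profiles suffice to exclude descent directions at every limit point. This holds for several followers, and for strategy sets that depend on the leader's decision as long as the equilibrium is Lipschitz. The count of $\tilde O(m(n+m)\epsilon^{-2})$ comparisons is optimal up to logarithms among deterministic methods in the range of Theorem 5.1 with $m\le n$.

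We have not optimized the polynomial dependence on $K$, and we give no bound on the arithmetic work. The optimal count for $m>n$ and for randomized methods is not determined here.
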